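\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,cite,enumerate,geometry}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vk}{\varkappa}
\newcommand{\Za}{Z_{\rm op}^a}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\pf}{\par{\bf Proof:}\;}
\newcommand{\epf}{$\qquad\Box$}

\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{Sharp Exactness Bounds for Direction Estimators Used in Reactive 3D Navigation through an Unknown Regular Tunnel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

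\section{Introduction}
A robot that flies or swims through an unmapped mine gallery, culvert, or flooded cave must decide at every instant which way the passage runs. We study this decision in the setting of Matveev and Savkin \cite{MS}, where the robot ranges only a small piece of the nearest wall; see \cite{MMS} for the associated control problem. Methods that locate the axis of the tunnel from depth data, such as \cite{ES}, need a wider view.

In \cite{MS}, the heading is read off the wall as the principal direction of the smaller curvature. It is approximated by the most-distant-point-based estimator (MDPBE), which scans a cone of rays around the direction to the wall and looks for the longest ones. The main result of that paper, Proposition~4.1, states that MDPBE is well-posed for sufficiently narrow cones and that its error vanishes with the aperture. It assumes Lipschitz principal curvatures and states neither an explicit admissible aperture nor a rate.

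Curvature estimation has a large literature. Error estimates are available for osculating jets \cite{CP}, integral invariants \cite{PW}, circles through four points of the surface \cite{BT}, and closest-point projections of rays \cite{LT}. Minimax rates for recovering the second fundamental form from random samples are obtained in \cite{AL}. These analyses rest on Taylor expansions. They treat either a fixed smooth surface, on which the error can be of second order \cite{BT}, or classes of surfaces with bounded higher derivatives. In addition, the usual passage from the second fundamental form to its eigenvectors divides the error by the gap between the principal curvatures. We know of no earlier result that gives the exact worst-case constant for a principal direction, or a uniform rate without control of the variation of the curvatures.

Our aim is to obtain both. We consider regular tunnels with bounded curvatures in which the robot has a unique nearest point on the wall. Let $K$ bound the turning rate of the principal directions, and let $\rho$ be the radius of the circle that the cone cuts on the tangent plane.
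\begin{itemize}
\item For an explicit range of apertures, MDPBE is well-posed and errs by at most $K\rho+O(\rho^2)$. No Lipschitz bound on the curvatures is needed.
\item Under the hypotheses of \cite{MS}, the error is at most $\frac12K\rho+O(\rho^2)$. If the constants defining the class of tunnels meet two compatibility inequalities, no rule fed by the same cone achieves a worst-case constant below $\frac12$.
\item Without the Lipschitz bound, a new estimator achieves the constant $c_\ast=0.8116\ldots$ In the limit of a small gap, this constant is the best possible for one cone, whereas that of MDPBE is $1$.
\item Suppose that the nearest point is known exactly and the other ranges have errors up to a small $\sigma$. With a suitable aperture, the new estimator errs by at most $9(K^2\sigma/\Delta)^{1/3}$, where $\Delta$ bounds the gap from below. Under the same compatibility inequalities, this is optimal up to an absolute factor, even among rules that use the whole field of view.
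\end{itemize}

Sections~\ref{s.env} and \ref{s.ass} describe the environment and the assumptions. The estimators and the theorems are presented in Section~\ref{s.main}. Section~\ref{s.patch} collects properties of the sensed patch, and Sections~\ref{s.p1}--\ref{s.p3} contain the proofs of the theorems.

We write:
\begin{itemize}
\item $\spr{A}{B}$ and $\|A\|$, the inner product and the Euclidean norm;
\item $N$, the inward unit normal to the wall $S$, and $\mathcal S(V)=-D_VN$, the shape operator;
\item $\vk_-\le\vk_+$, the principal curvatures, and $w:=\vk_+-\vk_-$;
\item $E_\pm$, the unit principal vectors, and $p_\pm$, the lines they span;
\item $\nabla$, the gradient or the covariant derivative;
\item $u(\varphi):=(\cos\varphi,\sin\varphi)$ and $v(\varphi):=(-\sin\varphi,\cos\varphi)$.
\end{itemize}

\section{Tunnel environment and sensory data}
\label{s.env}
The model is taken from \cite[Sect.~2--4]{MS}.
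\begin{define}
A {\em tunnel} is a $C^3$ regular surface $S$, closed as a subset of $\br^3$, together with a proper $C^3$ submersion $B$ of $S$ onto a line, a circle, or a segment, whose level sets ({\em meridians}) are simple closed curves. For a segment, the two end meridians form $\partial S$; otherwise $\partial S=\emptyset$. The tunnel is {\em regular with gap} $\Delta>0$ if the normal curvature along the meridians is everywhere at least $\vk_-+\Delta$.
\end{define}
On such a tunnel $w\ge\Delta$. So $E_\pm$ are locally defined up to sign, and $E_\pm,\vk_\pm$ are $C^1$-smooth.

Fix $0<d_-<d_+$ and $\delta_s,\alpha_s>0$. The operational zone consists of the points
\begin{equation}
\label{zone}
\bldr=\bc+dN(\bc),\qquad \bc\in S\setminus\partial S,\quad d\in(d_-,d_+).
\end{equation}
Its active part $\Za$ is given by the points $\bc$ at a distance of at least $\delta_s$ from $\partial S$. A robot at $\bldr$ knows the vector $\vec d=\bc-\bldr$. It also measures the distance $d(\alpha,\varphi)$ to $S$ along the ray that makes the angle $\alpha\le\alpha_s$ with $\vec d$ and has the azimuth $\varphi$ in the plane $\vec d^{\,\bot}$. We put
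$$
\rho:=d\tan\alpha,\qquad \rho_+:=d_+\tan\alpha .
$$

\section{Assumptions of the analysis}
\label{s.ass}
\begin{assumption}
\label{a.proj}
In \eqref{zone}, $\bc$ is the only point of $S$ nearest to $\bldr$.
\end{assumption}
\begin{assumption}
\label{a.bounds}
For given $K,L\in(0,\infty)$ and $M\in(0,\infty]$ and all unit tangent vectors $V$,
$$
|\vk_\pm|\le L,\qquad \|\nabla_VE_\pm\|\le K,\qquad \|\nabla\vk_\pm\|\le M .
$$
\end{assumption}
The value $M=\infty$ means that the last requirement is dropped. We denote by $\mathcal T$ the class of regular tunnels with gap $\Delta$ that satisfy these assumptions.

The hypotheses of \cite[Prop.~4.1]{MS} imply ours. Assumption~\ref{a.proj} is derived from them in \cite[Lemma~5.1]{MS}. Assumption~\ref{a.bounds} holds with $L=L_N$, $K=L_E$, $M=L_\vk$, the Lipschitz constants of $N,E_\pm,\vk_\pm$ postulated there.

\section{Direction estimators and their exactness}
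\label{s.main}
\begin{define}
A {\em rule} converts sensory data into a line in $\vec d^{\,\bot}$. Its {\em error} at $\bldr$ is the angle between this line and $p_-(\bc)$. A {\em single-cone rule} with aperture $\alpha$ uses only $\vec d$ and $d(\alpha,\cdot)$. As in {\rm\cite{MS}}, a rule is a {\em direction estimator with exactness} $\beta$ if on $\Za$ its output is continuous in $\bldr$ and its error is at most $\beta$.
\end{define}

{\bf Most-distant-point-based estimator} \cite{MS}. If $d(\alpha,\cdot)$ has two local maxima $\varphi',\varphi''$, MDPBE returns the line spanned by $u(\varphi')-u(\varphi'')$. In \cite{MS}, the two angles are reduced modulo $\pi$ and averaged, and the proof counts $\varphi$ from $E_-(\bc)$. In the situation of the next theorem, this gives the same line. We use the above form since it does not depend on the origin of $\varphi$.

We introduce
$$
\Lambda(\rho):=\min\left\{\frac{2L}{\Delta},\;1+\frac{5M\rho}{\Delta}\right\},\qquad
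\gamma(\Lambda):=\frac{\sqrt\Lambda}{1+\sqrt\Lambda}\in\left[\tfrac12,1\right).
$$
Since $d\gamma/d\ln\Lambda=\gamma(1-\gamma)/2\le1/8$,
\begin{equation}
\label{gam}
\gamma(\lambda\Lambda)\le\gamma(\Lambda)+\tfrac18\ln\lambda\qquad\forall\lambda,\Lambda\ge1 .
\end{equation}

\begin{theorem}
\label{t1}
Let $S\in\mathcal T$, where $M=\infty$ is allowed, and let $\alpha\in(0,\alpha_s]$ satisfy
\begin{equation}
\label{cond}
\tan\alpha\le\frac12,\qquad 2\rho_+\le\delta_s,\qquad (K+L)\rho_+\le\min\left\{\frac1{20},\frac1{4\sqrt{\Lambda(\rho_+)}}\right\}.
\end{equation}
Then for any $\bldr\in\Za$, the function $d(\alpha,\cdot)$ has exactly four critical points: two maxima and two minima, all nondegenerate. The output of MDPBE is continuous on $\Za$, and its error does not exceed
\begin{equation}
\label{main}
\gamma[\Lambda(\rho)]\,K\rho+2(K+L)^2\rho^2 .
\end{equation}
\end{theorem}
Under \eqref{cond}, the bound \eqref{main} is at most $1.1(K+L)\rho$. Together with \eqref{gam}, this gives the following strengthening of \cite[Prop.~4.1]{MS}.
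\begin{corr}
\label{cor}
Let $S\in\mathcal T$ and $\beta>0$. Whatever $M\le\infty$ is, MDPBE is a well-posed direction estimator with exactness $\beta$ if $\alpha\in(0,\alpha_s]$ and
$$
\tan\alpha\le\min\left\{\frac12,\ \frac{\delta_s}{2d_+},\ \frac{\min\{1/20,\ \sqrt{\Delta/(32L)},\ 0.9\beta\}}{(K+L)d_+}\right\}.
$$
If $M<\infty$ and \eqref{cond} holds, its error is at most $\frac12K\rho+\left[\frac{5KM}{8\Delta}+2(K+L)^2\right]\rho^2$.
\end{corr}

An arbitrarily small measurement error can create new local maxima. The next estimator tolerates such errors.

{\bf Square-based estimator} (SBE). From the readings $\tilde d(\varphi)$ of $d(\alpha,\varphi)$, it forms
\begin{equation}
\label{sbe}
\tilde\Sigma(\varphi):=\sum_{j=0}^3(-1)^j\tilde d\left(\varphi+\frac\pi4+\frac{j\pi}2\right),\qquad
\zeta:=i\int_{-\pi/4}^{\pi/4}e^{2i\varphi}\operatorname{sgn}\tilde\Sigma(\varphi)\,d\varphi
\end{equation}
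and returns the line with the azimuth $\frac12\arg\zeta$. The integrand is $\pi/2$-periodic, so this line does not depend on the origin of $\varphi$. For exact readings and small $\alpha$, SBE simply finds the azimuth at which $\tilde\Sigma$ changes its sign from plus to minus.

The alternating sum over a rotating square is familiar from the table-turning argument \cite{BL}, and principal directions are extracted from four concyclic surface points in \cite{BT}. Let
$$
c_\ast:=\int_0^1\sqrt{\frac{1+t^2}{2}}\,dt=\frac12+\frac{\ln(1+\sqrt2)}{2\sqrt2}=0.8116\ldots
$$
This is the mean distance from the center of the unit circle to a side of an inscribed square.
\begin{theorem}
\label{t2}
There are $\alpha_0,C>0$, depending on the parameters of $\mathcal T$ and on $\delta_s,\alpha_s$ but not on $M$, with the following property. Let $S\in\mathcal T$, $\bldr\in\Za$, $\alpha\in(0,\alpha_0]$, and let $\tilde d$ be measurable with $|\tilde d-d(\alpha,\cdot)|\le\sigma$. If
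\begin{equation}
\label{beta2}
\beta:=c_\ast K\rho+\frac{8\sigma}{\Delta\rho^2}+C\rho^2\le\frac\pi8,
\end{equation}
then $\zeta\ne0$ and the error of SBE is at most $\beta$. For $\sigma=0$, the output is continuous on $\Za$.
\end{theorem}

To discuss optimality, we take the supremum of the error over $S\in\mathcal T$ and $\bldr\in\Za$. Let $\mathcal E_{\rm md}(\alpha)$ be this supremum for MDPBE, and let $\mathcal E(\alpha)$ be its infimum over all single-cone rules. Let $\mathcal E_{\rm all}(\sigma)$ be the analogous infimum over the rules that receive $\vec d$ exactly and all ranges with $\alpha\le\alpha_s$ subject to worst-case errors of size at most $\sigma$. The rules may be discontinuous and may use the parameters of $\mathcal T$.
\begin{theorem}
\label{t3}
\begin{enumerate}[{\bf i)}]
\item If $M<\infty$ and
\begin{equation}
\label{compat}
\Delta<\min\{L,1/d_+\},\qquad M\ge2K\Delta,
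\end{equation}
then
$$
\lim_{\alpha\to0+}\frac{\mathcal E(\alpha)}{K\rho_+}=\lim_{\alpha\to0+}\frac{\mathcal E_{\rm md}(\alpha)}{K\rho_+}=\frac12 .
$$
\item Let $M=\infty$. For any $\eta>0$, there is $\Delta_0>0$ such that for each $\Delta\in(0,\Delta_0]$ and all sufficiently small $\alpha$,
$$
\left|\frac{\mathcal E(\alpha)}{K\rho_+}-c_\ast\right|\le\eta,\qquad
\left|\frac{\mathcal E_{\rm md}(\alpha)}{K\rho_+}-1\right|\le\eta .
$$
\item There is an absolute constant $c_0>0$ such that if \eqref{compat} holds with $M\le\infty$, then for all sufficiently small $\sigma$,
$$
c_0(K^2\sigma/\Delta)^{1/3}\le\mathcal E_{\rm all}(\sigma)\le9(K^2\sigma/\Delta)^{1/3}.
$$
\end{enumerate}
\end{theorem}
The first inequality in \eqref{compat} leaves room in $\mathcal T$ for a circular cylinder and its perturbations. A condition like the second is unavoidable, since the Codazzi equations \eqref{codazzi} give $\|\nabla E_\pm\|\le\sqrt2M/\Delta$. The lower bounds concern the class $\mathcal T$: the unfavorable tunnels vary with $\alpha$ or $\sigma$. Those used in i) and iii) satisfy all hypotheses of \cite[Prop.~4.1]{MS} with constants independent of $\alpha$ and $\sigma$.

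\section{General properties of the sensed patch}
\label{s.patch}
In Sections~\ref{s.patch}--\ref{s.p2}, we fix $S\in\mathcal T$, $\bldr\in\Za$, and $\alpha$ such that
$$
\tan\alpha\le1/2,\qquad 2\rho\le\delta_s,\qquad \ve:=(K+L)\rho\le1/20 .
$$
We place the origin at $\bc$, direct the axes along $E_-(\bc),E_+(\bc),N(\bc)$, and count $\varphi$ from the first axis. The plane of the first two axes is called horizontal, and $D:=\{x\in\br^2:\|x\|\le1.1\rho\}$. We begin with a quantitative form of \cite[Lemma~6.1]{MS} that also excludes occlusion by other parts of the wall.

\begin{lemma}
\label{l.graph}
A patch of $S$ around $\bc$ is the graph of a $C^3$ function $g$ on $D$, and the angle $\psi(x)$ between its normal and $N(\bc)$ satisfies $\sin\psi\le L\|x\|$. On this patch, $\max w\le\Lambda(\rho)\min w$. Furthermore, $d(\alpha,\varphi)=\ell(\varphi)/\sin\alpha$, where $\ell=\ell(\varphi)$ is the only root in $[0,1.1\rho]$ of
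\begin{equation}
\label{root}
\ell+g[\ell u(\varphi)]\tan\alpha=\rho .
\end{equation}
We have $|\ell-\rho|\le\ve\rho/3$, and the range depends continuously on $\bldr$ and the ray.
\end{lemma}
\pf
Suppose that the graph exists over an open disc of radius at most $1.1\rho$. Along a radius $t\mapsto tu$, the arc length on $S$ grows at a rate at most $1/\cos\psi$. So $|d\psi/dt|\le L/\cos\psi$, and hence $\sin\psi\le L\|x\|\le0.055$. It follows that
\begin{equation}
\label{gb}
\cos\psi\ge0.998,\qquad \|\nabla g\|\le1.01L\|x\|,\qquad |g|\le0.51L\|x\|^2 .
\end{equation}
Thus $g$ extends to the closed disc. The limit points belong to the closed set $S$, lie within $1.11\rho<\delta_s$ of $\bc$, and have nonvertical tangent planes. So the graph extends to a larger disc, and therefore to $D$.

Any two points of the patch are joined in it by a curve of length at most $2.3\rho$. Since $\Delta\le w\le2L$ and $\|\nabla w\|\le2M$, the bound on $\max w$ follows.

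The ray consists of the points $(tu,d-t\cot\alpha)$, $t\ge0$, and so meets the graph at the roots of \eqref{root}. By \eqref{gb}, the left side of \eqref{root} increases in $\ell$ and differs from $\ell$ by at most $\ve\rho/3$. This gives a unique root and a transversal intersection at some $\bs\in S$.

By Assumption~\ref{a.proj}, the open ball of radius $d$ centered at $\bs+dN(\bs)$ misses $S$. It contains $\bldr$, because
$$
\|\bldr-\bs-dN(\bs)\|\le\|\bc-\bs\|+d\|N(\bc)-N(\bs)\|\le1.11\rho+0.06d<d .
$$
Hence it contains the segment $[\bldr,\bs)$, and $\bs$ is the first point of $S$ on the ray.

Finally, the unique nearest point $\bc$ is continuous in $\bldr$. The transversal intersection and the last strict inequality persist under small changes of the ray, which proves the continuity. \epf

Let $e_\pm(x)$ be the horizontal part of $E_\pm$ at the point above $x$, and let $\theta_\pm(x)$ be the angle from $e_\pm(0)$ to $e_\pm(x)$. Our main tool is the horizontal part of $-N$,
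$$
F(x):=\nabla g(x)\cos\psi(x),\qquad F(0)=0 .
$$
For a given $\varphi$, we write $u=u(\varphi)$, $v=v(\varphi)$, $F_{uv}:=\spr{u}{F'v}$ and so on, and
$$
\vartheta_\pm:=\varphi-\theta_\pm,\qquad \tilde w:=w/\cos(\theta_+-\theta_-).
$$

\begin{lemma}
\label{l.frame}
Everywhere in $D$,
\begin{gather}
\label{theta}
|\theta_\pm(x)|\le(K\rho+\ve^2)\|x\|/\rho\le1.2\ve,\qquad F'e_\pm=\vk_\pm e_\pm,
\\
\label{matrix}
\begin{aligned}
F_{uu}&=\vk_-+\tilde w\sin\vartheta_-\sin\vartheta_+, &\qquad F_{uv}&=\tilde w\cos\vartheta_-\sin\vartheta_+,\\
F_{vv}&=\vk_+-\tilde w\sin\vartheta_-\sin\vartheta_+, &\qquad F_{vu}&=\tilde w\sin\vartheta_-\cos\vartheta_+ .
\end{aligned}
\end{gather}
\end{lemma}
\pf
The vector $D_VE_\pm$ has a component of size at most $K\|V\|$ along $E_\mp$ and one of size at most $L\|V\|$ along $N$. Also, $\|e_\pm\|\ge\cos\psi$, $|\det(e_-,e_+)|=\cos\psi$, and $\|F\|=\sin\psi$. The tangent vector $V$ above $dx$ has length at most $\|dx\|/\cos\psi$. Hence
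$$
|d\theta_\pm|=\frac{|\det(e_\pm,de_\pm)|}{\|e_\pm\|^2}\le\frac{K+L\sin\psi}{\cos^2\psi}\|dx\|\le\frac{K+L^2\|x\|}{1-1.21\ve^2}\|dx\| .
$$
Integration along a radius gives the bound on $\theta_\pm$, since $(K\rho+0.55\ve^2)/(1-1.21\ve^2)\le K\rho+\ve^2$.

The relation $F'e_\pm=\vk_\pm e_\pm$ is the horizontal part of $-D_{E_\pm}N=\vk_\pm E_\pm$. In the basis $u,v$, the vectors $e_-$ and $e_+$ are parallel to $(\cos\vartheta_-,-\sin\vartheta_-)$ and $(\sin\vartheta_+,\cos\vartheta_+)$. Therefore
$$
F'-\vk_-\mathbf{Id}=\tilde w\begin{pmatrix}\sin\vartheta_+\\ \cos\vartheta_+\end{pmatrix}\begin{pmatrix}\sin\vartheta_-&\cos\vartheta_-\end{pmatrix},
$$
which is \eqref{matrix}. \epf

The next identity is an integrated form of the classical fact that the normals to a surface form a developable exactly along the lines of curvature. It replaces the Taylor expansion used in \cite{MS} and has no remainder.
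\begin{lemma}
\label{l.der}
The derivative $\partial_\varphi d(\alpha,\varphi)$ equals $-T(\varphi)$ times a positive $C^1$ function, where
\begin{equation}
\label{T}
T(\varphi):=\spr{F(\ell u)}{v}=\int_0^{\ell}(\tilde w\sin\vartheta_-\cos\vartheta_+)(su)\,ds .
\end{equation}
Outside the arcs $I_j:=\{\varphi:|\varphi-j\pi/2|\le1.2\ve\}$, $j=0,\ldots,3$, the function $T$ has the sign of $\sin2\varphi$. At any zero of $T$,
\begin{equation}
\label{Tp}
T'(\varphi)=\ell F_{vv}(\ell u)-\spr{F(\ell u)}{u}.
\end{equation}
\end{lemma}
\pf
Differentiating \eqref{root} gives $\ell'(1+\spr{\nabla g}{u}\tan\alpha)=-\ell T\tan\alpha/\cos\psi$. Integrating $F_{vu}$ along the radius gives \eqref{T}. Outside the arcs, $\sin\vartheta_-$ and $\cos\vartheta_+$ have the signs of $\sin\varphi$ and $\cos\varphi$ by \eqref{theta}. At a zero of $T$ we have $\ell'=0$, and \eqref{Tp} follows from $u'=v$, $v'=-u$. \epf

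\section{Proof of Theorem~\ref{t1}}
\label{s.p1}
Let $\Lambda:=\Lambda(\rho)$ and $\eta:=2.4\ve\le0.12$, and let $w_0,w_1$ be the minimum and maximum of $w$ over the patch.

The Codazzi equation $(\nabla_{E_-}\mathcal S)E_+=(\nabla_{E_+}\mathcal S)E_-$ \cite[Sect.~4-3]{dC}, projected onto $E_+$ and $E_-$, yields
\begin{equation}
\label{codazzi}
|D_{E_\mp}\vk_\pm|=w\,\|\nabla_{E_\pm}E_\mp\|\le Kw .
\end{equation}
This relation also underlies the curvature estimates in \cite[Lemma~17]{BPW}. For us, it takes the place of the Lipschitz bound on $\vk_\pm$.

\begin{lemma}
\label{l.nondeg}
If $\Lambda\ve^2\le1/16$, then $(-1)^jT'>0$ at every zero of $T$ in $I_j$.
\end{lemma}
\pf
Let $j=0$ and $T(\varphi)=0$. Then $|\vartheta_\pm|\le\eta$ and $\tilde w\le w_1/\cos\eta$ in $D$. The integral curve of $e_-$ through $\ell u$ can be written as $x(s)=su+y(s)v$, $s\in[0,\ell]$, where $y(\ell)=0$ and $|y'|\le\tan\eta$. It stays in $D$ because $\|x(s)\|\le\ell/\cos\eta<1.1\rho$. A bar will denote the mean over $s\in[0,\ell]$ along this curve.

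The lift of the curve to $S$ is tangent to $E_-$ and has speed at most $1.01$. So \eqref{codazzi} gives $\vk_+(\ell u)\ge\vk_+[x(s)]-1.01K\ell\,\overline w$ for all $s$. Averaging, we get
$$
\vk_+(\ell u)\ge\overline{\vk_-}+(1-1.01K\ell)\overline w\ge\overline{\vk_-}+0.94w_0 .
$$
Next, $\frac{d}{ds}\spr{F[x(s)]}{u}=\vk_-$ by \eqref{theta}. Integrating $F_{uv}$ from $0$ to $y(0)v$ and using \eqref{matrix}, we obtain
$$
\spr{F(\ell u)}{u}=\ell\,\overline{\vk_-}+\spr{F[y(0)v]}{u}\le\ell\,\overline{\vk_-}+\ell w_1\tan^2\eta .
$$
Finally, $F_{vv}\ge\vk_+-w_1\tan^2\eta$ by \eqref{matrix}. Substitution into \eqref{Tp} gives
$$
T'/\ell\ge0.94w_0-2w_1\tan^2\eta\ge(0.94-12\Lambda\ve^2)w_0>0 .
$$

For $j=2$, we reverse $E_\pm$. For odd $j$, we apply the same argument to $-F$ in axes turned by $j\pi/2$. The smaller eigenvalue of $-F'$ is $-\vk_+$, with the eigenvector $e_+$, and \eqref{theta}, \eqref{codazzi} are unchanged by this exchange. \epf

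\begin{lemma}
\label{l.loc}
Any zero $\varphi$ of $T$ in $I_0$ satisfies $|\varphi|\le\gamma(\Lambda)K\rho+2\ve^2$. The same bound holds for $|\varphi-\pi|$ at any zero in $I_2$.
\end{lemma}
\pf
It suffices to treat $I_0$. Put $\hat w:=\tilde w\cos\vartheta_+\,(\sin\vartheta_-)/\vartheta_-$. By \eqref{T}, the equation $T(\varphi)=0$ means that
\begin{equation}
\label{mean}
\varphi=\int_0^\ell\hat w\,\theta_-(su)\,ds\Big/\int_0^\ell\hat w\,ds .
\end{equation}
Here $\hat w_0\le\hat w\le\Lambda'\hat w_0$ with $\hat w_0:=w_0\cos^2\eta$ and $\Lambda':=\Lambda/\cos^3\eta$. For $\gamma':=\gamma(\Lambda')$,
$$
\int_0^\ell(s-\gamma'\ell)\hat w\,ds\le\frac{\hat w_0\ell^2}{2}\left[\Lambda'(1-\gamma')^2-\gamma'^2\right]=0 .
$$
By \eqref{gam}, $\gamma'\le\gamma(\Lambda)+1.1\ve^2$. So \eqref{theta} and \eqref{mean} give
$$
|\varphi|\le(K\rho+\ve^2)\gamma'\ell/\rho\le(K\rho+\ve^2)[\gamma(\Lambda)+0.4\ve]\le\gamma(\Lambda)K\rho+2\ve^2 .\qquad\Box
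$$

{\bf PROOF OF THEOREM~\ref{t1}.}
By Lemma~\ref{l.der}, $T$ vanishes only in the arcs $I_j$ and changes its sign across each of them. By Lemma~\ref{l.nondeg}, all zeros in $I_j$ are simple and are crossed in the same direction. Hence $I_j$ contains exactly one zero $\varphi_j$. The points $\varphi_0,\varphi_2$ are nondegenerate maxima of $d(\alpha,\cdot)$, and $\varphi_1,\varphi_3$ are nondegenerate minima.

MDPBE returns the azimuth $(\varphi_0+\varphi_2-\pi)/2$, so \eqref{main} follows from Lemma~\ref{l.loc}. The angles $\varphi_0$ and $\varphi_2$ are the unique maximizers of $d(\alpha,\cdot)$ on $|\varphi|\le\pi/4$ and $|\varphi-\pi|\le\pi/4$. Since the ranges and the local frame are continuous in $\bldr$, so is the output. \epf

\section{Proof of Theorem~\ref{t2}}
\label{s.p2}
In this section, the constants in $O(\cdot)$ depend only on $K,L,d_-$. For a given $\varphi$, let
$$
Q:=\{su+tv:\ |s|,|t|\le\rho/\sqrt2\}.
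$$
The gap $w$ may vary wildly over $Q$. However, it behaves like a sum of a function of $s$ and a function of $t$, and so cannot concentrate at the corners.
\begin{lemma}
\label{l.square}
If $|\varphi|\le3\ve$, then $\iint_Q(c_\ast\rho-\|x\|)\,w\ge-O(\rho^4)$.
\end{lemma}
\pf
Let $\phi(s,t):=c_\ast\rho-\sqrt{s^2+t^2}$. Denote by $\phi_1(s)$ its mean over $t$ and by $\phi_0$ its mean over $Q$. By the definition of $c_\ast$, we have $\phi_1\ge0$, and $\phi_0/\rho$ is a positive absolute constant. The function
$$
\Phi:=\phi-\phi_1(s)\phi_1(t)/\phi_0\le\phi
$$
has zero mean in each variable separately. It is $O(\rho)$ and has the Lipschitz constant $O(1)$. By \eqref{matrix}, $w=F_{vv}-F_{uu}+O(\rho^2)$ and $F_{uv},F_{vu}=O(\rho)$. Therefore
$$
\iint_Q\phi w\ge\iint_Q\Phi w=\iint_Q\Phi F_{vv}-\iint_Q\Phi F_{uu}+O(\rho^5).
$$
Put $G:=\spr{F(su+tv)-F(su)}{u}$. Then $G=O(\rho^2)$, since $\partial_tG=F_{uv}$. The difference $F_{uu}-\partial_sG$ does not depend on $t$, so $\iint_Q\Phi F_{uu}=\iint_Q\Phi\,\partial_sG$. After integration by parts in $s$, both the boundary term and the integral are $O(\rho^4)$. The term with $F_{vv}$ is treated by exchanging $s$ and $t$. \epf

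Let $\Sigma$ be the sum from \eqref{sbe} for exact readings.
\begin{lemma}
\label{l.sigma}
If $c_\ast K\rho\le|\varphi|\le\pi/4$, then
$$
-\Sigma(\varphi)\operatorname{sgn}\varphi\ge\tfrac12\Delta\rho^2(|\varphi|-c_\ast K\rho)-O(\rho^4).
$$
\end{lemma}
\pf
By \eqref{root} and \eqref{gb}, $\ell-\rho=O(\rho^3)$. Hence $d(\alpha,\varphi)\cos\alpha=d-g(\rho u)+O(\rho^4)$. The alternating sum of $g$ over the corners of $Q$ equals $\iint_Q\partial_s\partial_tg$. Also, $\nabla g=F/\sqrt{1-\|F\|^2}$ implies $g''=F'+O(\rho^2)$. Thus
$$
-\Sigma(\varphi)\cos\alpha=\iint_Q\tilde w\cos\vartheta_-\sin\vartheta_++O(\rho^4).
$$
By symmetry, we may take $\varphi>0$. The area of $Q$ is $2\rho^2$.

If $\varphi\ge3\ve$, the integrand is at least $\Delta\cos(\pi/4+0.06)\sin(0.6\varphi)\ge\Delta\varphi/4$, which suffices.

If $\varphi\le3\ve$, the integrand equals $w(\varphi-\theta_+)+O(\rho^3)$. By \eqref{theta}, it is at least
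$$
w(\varphi-c_\ast K\rho)+Kw(c_\ast\rho-\|x\|)-O(\rho^2),
$$
and Lemma~\ref{l.square} applies. \epf

{\bf PROOF OF THEOREM~\ref{t2}.}
We have $|\tilde\Sigma-\Sigma|\le4\sigma$. So for a suitable $C$ in \eqref{beta2}, Lemma~\ref{l.sigma} shows that $\operatorname{sgn}\tilde\Sigma(\varphi)=-\operatorname{sgn}\varphi$ whenever $\beta<|\varphi|\le\pi/4$. On $[-\beta,\beta]$, we have $\cos(2\varphi-2\beta)\ge0$. Hence
$$
\operatorname{Im}(\zeta e^{-2i\beta})\le\int_{-\pi/4}^{\pi/4}\cos(2\varphi-2\beta)\operatorname{sgn}(\beta-\varphi)\,d\varphi=0 .
$$
In the same way, $\operatorname{Im}(\zeta e^{2i\beta})\ge0$. Moreover, $\operatorname{Re}\zeta\ge2\cos2\beta-1>0$. Thus $|\arg\zeta|\le2\beta$.

Now let $\sigma=0$, and take $\alpha_0$ so small that \eqref{beta2} holds. Lemma~\ref{l.der} gives $\Sigma'<0$ on $[-\pi/8,\pi/8]$. So $\Sigma$ has a single zero in $[-\pi/4,\pi/4]$, and $\zeta$ is continuous in $\bldr$ by dominated convergence. \epf

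\section{Proof of Theorem~\ref{t3}}
\label{s.p3}
As is usual in optimal recovery \cite{MR}, we construct two objects that produce the same data. They are perturbations of a circular cylinder. Numerical subscripts on $f,h,H$ denote partial derivatives. We fix a smooth $\chi:\br\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\begin{define}
A {\em pattern} is a triple of compactly supported $C^\infty$ functions $a(\xi_1)$, $b(\xi_2)$, $h(\xi_1,\xi_2)$ such that $a,b$ are even and vanish at $0$, $h$ is odd in each variable, and
$$
W:=1+a''(\xi_1)+b''(\xi_2)\ge\tfrac12,\qquad \max\|\nabla m\|<1,\quad\text{where } m:=h_{12}/W .
$$
The pattern is {\em hidden} if $h=0$ on the unit circle.
\end{define}

Fix a pattern, $R>0$, and $d\in(d_-,d_+)$, and let $\bldr:=(0,0,d)$. For small $\rho>0$ and $\nu\in\{0,\pm1\}$, let $S_\nu$ be the surface
\begin{gather*}
\left(x_1,\ (R-f)\sin\frac{x_2}R,\ R-(R-f)\cos\frac{x_2}R\right),\qquad x_1\in\br,\quad|x_2|\le\pi R,
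\\
f(x):=\frac{\rho^2}R\Big\{b(\xi_2)-a(\xi_1)+\nu K\rho\,h[\Xi(\xi)]\Big\},\qquad \xi:=x/\rho .
\end{gather*}
Here $\rho\,\Xi(\xi)$ is the central projection from $\bldr$ onto the horizontal coordinate plane of the point of $S_0$ with the parameter $\rho\xi$. On a fixed large disc, $\Xi(\xi)=\xi+O(\rho^2)$ in the $C^3$ norm. Outside this disc, $h\circ\Xi$ is set to zero.

\begin{lemma}
\label{l.test}
Suppose that
\begin{equation}
\label{R}
\Delta R<\min W,\qquad \max|a''|<LR,\qquad \max|1+b''|<R\min\{L,1/d_+\},
\end{equation}
and that either $M=\infty$, or $a=b=0$ and $K\max\|\nabla h_{ii}\|<MR$ for $i=1,2$. Then for small $\rho$, the surfaces $S_\nu$ belong to $\mathcal T$, and the origin is their point nearest to $\bldr$. For bounded $\xi$, we have $Rw=W+O(\rho)$, and the horizontal part of $E_-$ makes the angle
\begin{equation}
\label{angle}
-\nu K\rho\,m(\xi)+O(\rho^2)
\end{equation}
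with the first axis. If the pattern is hidden and $\tan\alpha=\rho/d$, the ranges $d(\alpha,\cdot)$ at $\bldr$ do not depend on $\nu$.
\end{lemma}
\pf
With $z:=R-f$, the fundamental forms are
\begin{gather*}
\mathbf I=\operatorname{diag}(1,z^2/R^2)+\nabla f\,\nabla f^{\top},
\\
\mathbf{II}=\left(1+f_1^2+\frac{R^2f_2^2}{z^2}\right)^{-1/2}
\begin{pmatrix}f_{11}&f_{12}+f_1f_2/z\\ f_{12}+f_1f_2/z&f_{22}+z/R^2+2f_2^2/z\end{pmatrix}.
\end{gather*}
The following expansions hold over the whole surface in the $C^1$ norm with respect to $\xi$. We have $f=O(\rho^2)$, $f_i=O(\rho)$, $f_{ij}=O(1)$, and so $\mathbf I=\mathbf{Id}+O(\rho^2)$. In the orthonormalized coordinate frame,
$$
R\,\mathcal S=\operatorname{diag}(-a'',1+b'')+\nu K\rho\,h''+O(\rho^2).
$$
The diagonal entries of the first matrix differ by $W\ge1/2$, so the eigenvalues and eigenvectors depend smoothly on the perturbation. Thus
$$
R\vk_-=-a''+\nu K\rho h_{11}+O(\rho^2),\qquad R\vk_+=1+b''+\nu K\rho h_{22}+O(\rho^2),
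$$
and $E_-$ makes the angle \eqref{angle} with the first frame vector. For bounded $\xi$, the horizontal parts of the frame vectors differ from the coordinate unit vectors by $O(\rho^2)$. This proves the claim about \eqref{angle}.

The $x$-derivatives of $\mathbf I$ are $O(\rho)$, and hence so is the covariant derivative of the frame. Therefore $\|\nabla E_\pm\|\le K\max\|\nabla m\|+O(\rho)\le K$. The other bounds in Assumption~\ref{a.bounds} follow from the formulas for $\vk_\pm$ and the hypotheses. With $B:=x_1$, the surface is a tunnel. The normal curvature along its meridians is $\vk_-+W/R+O(\rho)$, so it is regular with gap $\Delta$.

To check Assumption~\ref{a.proj}, let $\bp=\bs+tN(\bs)$, where $\bs\in S_\nu$ and $t\in[0,d_+]$, and let $\bs'\in S_\nu$ be nearest to $\bp$. As $\rho\to0$, $S_\nu$ converges uniformly in $C^1$ to the cylinder of radius $R>d_+$. Hence $\bs$ and $\bs'$ are joined by a unit-speed geodesic $\Gamma$ of length $o(1)$, uniformly in $\bs$ and $t$. The function $\frac12\|\bp-\Gamma\|^2$ has zero derivative at $\bs$, and its second derivative is
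$$
1-\spr{\bp-\Gamma}{N}\,\mathbf{II}[\dot\Gamma;\dot\Gamma]\ge1-d_+\max\vk_+-o(1)>0
$$
by \eqref{R}. So $\bs'=\bs$. Since $f(0)=0$ and $\nabla f(0)=0$, the point nearest to $\bldr$ is the origin.

Finally, the ray with the azimuth $\varphi$ passes through the point of $S_0$ at which $\Xi(\xi)=u(\varphi)$. For a hidden pattern, this point lies on every $S_\nu$, within the patch from Lemma~\ref{l.graph}. By that lemma, it determines the range. \epf

The intrinsic and Euclidean distances on $S_\nu$ are uniformly comparable, and $\nabla B$ is the tangential part of the first coordinate vector. So for $a=b=0$, the above estimates also give all hypotheses of \cite[Prop.~4.1]{MS}, with constants independent of $\rho$.

\begin{lemma}
\label{l.half}
For any $\delta\in(0,1)$, there is a hidden pattern with $a=b=0$, $m(0)=(1-\delta)/2$, and $\|\nabla h_{ii}\|\le1.9$ for $i=1,2$.
\end{lemma}
\pf
Let $H:=-\frac12\xi_1\xi_2\|\xi\|$. For $\xi=tu(\varphi)$ with $t>0$, differentiation gives
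$$
H_{12}=-t\left(1-\tfrac18\sin^22\varphi\right),\qquad H_{111}=-\tfrac32\sin^5\varphi,\qquad H_{222}=-\tfrac32\cos^5\varphi .
$$
Consequently,
$$
\|\nabla H_{12}\|^2=\left(1-\tfrac18\sin^22\varphi\right)^2+\tfrac14\sin^22\varphi\cos^22\varphi=1-\tfrac{15}{64}\sin^42\varphi\le1,
$$
and $\|\nabla H_{ii}\|\le\sqrt{13}/2<1.9$. Put
$$
h:=\frac{1-\delta}2\,\xi_1\xi_2\left[\chi\!\left(\frac{\ln t}n\right)-t\,\chi\!\left(\frac{|\ln t|}n\right)\right].
$$
This function is smooth and compactly supported. It vanishes for $t=1$ and equals $(1-\delta)\xi_1\xi_2/2$ near $0$.

The derivatives of order $k=1,2,3$ of both cutoffs are $O(n^{-1}t^{-k})$, and those of the first cutoff vanish for $t\le1$. So each third derivative of $h$ equals that of $H$ times a factor from $[0,1-\delta]$, up to a uniform error $O(1/n)$. It remains to take $n$ large. \epf

\begin{lemma}
\label{l.ext}
Let $a,b\in C^\infty(\br)$ be even and convex and vanish at $0$. Let $h$ be smooth near $\Pi:=[-1,1]^2$ and odd in each variable, and let $\|\nabla(h_{12}/W)\|<1$ on $\Pi$. Then some pattern coincides with $(a,b,h)$ on $\Pi$.
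\end{lemma}
\pf
Replace $a''(t)$ by $a''(t)\chi(|t|)$, so that $a$ becomes affine for $t\ge2$ and for $t\le-2$. Then multiply $a$ by $\chi(|t|/k)$. The new second derivative is at least $-O(1/k)$. After the same treatment of $b$, we have $W\ge1/2$ for large $k$.

Compose $m=h_{12}/W$ in each variable with a smooth odd $1$-Lipschitz function that is the identity on $[-1,1]$ and has a range only slightly larger than $[-1,1]$. Multiplying the result by a slowly varying radial cutoff, we get a compactly supported extension of $m$. It is even in each variable, and $\max\|\nabla m\|<1$.

The function $\int_0^{\xi_1}\int_0^{\xi_2}mW$ coincides with $h$ on $\Pi$ and is bounded together with all its derivatives. Multiplying it by $\chi(\|\xi\|/k')$ with large $k'$ changes $m$ by $O(1/k')$ in $C^1$ and gives the required pattern. \epf

\begin{lemma}
\label{l.cstar}
There are hidden patterns with $m(0)$ arbitrarily close to $c_\ast$.
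\end{lemma}
\pf
In this proof, we write $(x,y)$ for $\xi$ and put $s:=1/\sqrt2$. For $\delta\in(0,0.01]$, choose smooth functions $\tau$ and $\lambda$ as follows:
\begin{itemize}
\item $\tau$ is odd, $0\le\tau'\le1$, $\tau(t)=t$ on $[0,s-4\delta]$, and $\tau$ equals a constant $\tau_\infty\ge2/3$ on $[s-3\delta,\infty)$;
\item $\lambda$ is even, $|\lambda'|\le1$, $\lambda$ is constant on $[0,s-2\delta]$, and $\lambda(t)=t$ on $[s-\delta,\infty)$.
\end{itemize}
Define
$$
U(x,y):=\sqrt{\tau(x)^2+\tau(y)^2+\delta^2},\qquad J(x):=\int_0^1U\big(1,t\sqrt{1-x^2}\big)\,dt,\qquad k:=J\circ\lambda .
$$
The function $J$ extends smoothly past $x=1$, since $\tau(t)=t$ near $0$. We have $\|\nabla U\|\le1$. The inequality $|\tau(t)|\le|t|$ gives $|J'|\le1/(3\tau_\infty)$ on $[0,1]$, and so $|k'|\le1/2$ there. By the choice of $J$, the function
$$
P(x,y):=\int_0^y[k(x)-U(x,t)]\,dt
$$
vanishes on the part of the unit circle where $|x|\ge s-\delta$.

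On the rest of the circle, $|y|\ge|x|+\delta$. Take a smooth function $X(x,y)$, even in each variable, that vanishes there and equals $1$ for $|y|\le|x|+\delta/2$. Put
\begin{gather*}
W:=\tfrac12(\cosh nx+\cosh ny),\qquad\text{that is,}\quad a''(t)=b''(t)=\tfrac12(\cosh nt-1),
\\
h:=\frac{\sinh nx}{2n}(PX)(x,y)+\frac{\sinh ny}{2n}(PX)(y,x).
\end{gather*}
Then $h$ is odd in each variable and vanishes on the unit circle. Also, $m(0)=k(0)-\delta\to c_\ast$ as $\delta\to0$.

We claim that for fixed $\delta$, $\|\nabla m\|\le1+o(1)$ on $\Pi$ as $n\to\infty$. By symmetry, it suffices to consider $0\le y\le x\le1$. Replacing $X$ by $1$ changes $m$ by $O(n^2e^{-n\delta/2})$ in $C^1$. After this replacement, $m=m^{(1)}+m^{(2)}$, where
\begin{gather*}
m^{(1)}:=\omega k(x)+(1-\omega)k(y)-U,
\\
m^{(2)}:=\frac{q(y,x)}n\tanh\frac{n(x+y)}2+\frac{\tilde\omega}n\,[q(x,y)-q(y,x)],
\end{gather*}
with $q:=\partial_x\partial_yP$, $\omega:=\cosh(nx)/(2W)$, and $\tilde\omega:=\sinh(nx)/(2W)$. Direct computation gives
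$$
\|\nabla\omega\|\le\sqrt2\,n(1-\omega),\qquad\|\nabla\tilde\omega\|\le3n(1-\omega),\qquad1-\omega\le(1+e^{-2ny})e^{-n(x-y)} .
$$
Since $q(0,0)=0$, we have $q(y,x)=O(x+y)$. Also $q(x,y)-q(y,x)=O(x-y)$. Hence $\nabla m^{(2)}=O(1/n)$. For $m^{(1)}$, there are three cases.
\begin{itemize}
\item If $x\le s-2\delta$, then $k(x)=k(y)$ is constant and $\|\nabla m^{(1)}\|=\|\nabla U\|\le1$.
\item If $x\ge s-2\delta$ and $y\le s-3\delta$, then $\omega\to1$ in $C^1$, $\partial_xU=0$, and $|\partial_yU|\le1/\sqrt2$. So $\|\nabla m^{(1)}\|^2\le\frac14+\frac12+o(1)$.
\item If $y\ge s-3\delta$, then $\nabla U=0$ and $\|\nabla m^{(1)}\|\le\frac12+\frac12(x-y)\|\nabla\omega\|\le\frac12+\frac1{\sqrt2\,e}+o(1)$.
\end{itemize}
This proves the claim. For large $n$, Lemma~\ref{l.ext} applies to $(a,b,(1-\delta)h)$, and it remains to let $\delta\to0$. \epf

{\bf PROOF OF THEOREM~\ref{t3}.}
Suppose that a hidden pattern and $R$ satisfy the hypotheses of Lemma~\ref{l.test}. At $\bldr$, a single-cone rule returns the same line for $S_1$ and $S_{-1}$. By \eqref{angle}, the true lines differ by the angle $2K\rho|m(0)|+O(\rho^2)$, so on one of these tunnels the error is at least half of that. Since $d$ can be taken arbitrarily close to $d_+$,
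\begin{equation}
\label{lower}
\liminf_{\alpha\to0+}\frac{\mathcal E(\alpha)}{K\rho_+}\ge|m(0)| .
\end{equation}

{\bf i)} Corollary~\ref{cor} gives $\mathcal E\le\mathcal E_{\rm md}\le\frac12K\rho_++O(\rho_+^2)$. For the reverse bound, take the pattern from Lemma~\ref{l.half} and $R$ such that
$$
\Delta<1/R<\min\{L,\ 1/d_+,\ 1.05\Delta\}.
$$
Then \eqref{R} holds and $1.9K/R<2K\Delta\le M$. It remains to use \eqref{lower} and let $\delta\to0$.

{\bf ii)} The upper bounds follow from Theorems~\ref{t1} and \ref{t2}. Any pattern satisfies \eqref{R} if we first take $R$ large and then require $\Delta<1/(2R)$. So Lemma~\ref{l.cstar} and \eqref{lower} give the lower bound on $\mathcal E$.

For MDPBE, apply Lemma~\ref{l.ext} to
$$
b=0,\qquad W=\cosh n\xi_1,\qquad m=\sqrt{\xi_1^2+\delta^2}-\delta,\qquad h=\xi_2\int_0^{\xi_1}mW .
$$
Here $m(0)=0$. By \eqref{mean} and Lemma~\ref{l.test}, on $S_1$ both $\varphi_0$ and $\varphi_2-\pi$ are equal to
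$$
-K\rho\int_0^1m(t,0)\cosh nt\,dt\Big/\int_0^1\cosh nt\,dt+O(\rho^2).
$$
The ratio of the integrals is arbitrarily close to $1$ for small $\delta$ and large $n$. Taking $d$ close to $d_+$ gives the lower bound on $\mathcal E_{\rm md}$.

{\bf iii)} The robot knows $d$, and so can choose $\alpha$ such that $\rho=[\sigma/(K\Delta)]^{1/3}$. For small $\sigma$, Theorem~\ref{t2} then bounds the error by
$$
(8+c_\ast)K\rho+C\rho^2\le9(K^2\sigma/\Delta)^{1/3}.
$$

For the lower bound, fix once and for all the pattern from Lemma~\ref{l.half} with $\delta=1/2$, and take $R$ as in i). Now $\rho$ is a free parameter and $S_0$ is a cylinder. The surfaces $S_{\pm1}$ differ from it only within $O(\rho)$ of the origin, by a normal displacement of at most $K\rho^3\max|h|/R$. The rays from $\bldr$ that reach this region make angles $O(\rho)$ with the normals, and the other rays are unaffected. Hence every range differs from that for $S_0$ by at most $2K\rho^3\max|h|/R$.

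Choose $\rho$ so that this quantity equals $\sigma$. The exact ranges of $S_0$ are then admissible readings for both $S_1$ and $S_{-1}$. By \eqref{angle}, any rule errs on one of them by at least $K\rho/4-O(\rho^2)$, where
$$
K\rho=\left(\frac{K^2\sigma R}{2\max|h|}\right)^{1/3}\ge\left(\frac{K^2\sigma}{2.1\,\Delta\max|h|}\right)^{1/3}.
$$
Since $\max|h|$ is an absolute constant, the proof is complete. \epf

\end{document}
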